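\documentclass[11pt,letterpaper]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry,listings}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\non}{n_{\mathrm{on}}}
\newcommand{\Ll}{L_{\mathrm{live}}}
\newcommand{\Fib}{\mathcal{F}_\varepsilon}

\title[Local Learning Coefficients of Shallow ReLU Networks]{Local Learning Coefficients of Shallow ReLU Networks: Classification and Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Counting parameters does not measure the complexity of a neural network. Singular learning theory replaces the count by the \emph{local learning coefficient}, the exponent governing the volume of nearby parameters which realize almost the same function. The usual route to its exact value, resolution of singularities, needs an analytic loss, which ReLU does not provide. Following a recent classification of ReLU symmetries, we use the non-differentiability itself, and determine the coefficient at every parameter of a shallow ReLU network with biases, one output and at least three inputs. The answer depends on how many disjoint groups of neurons cancel. As a result, from four inputs on, the coefficient is NP-hard to approximate within some constant factor.
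\end{abstract}

\maketitle

\section{Introduction}

Let $\Omega_{(m,n,1)}$ denote the space of parameters $\theta=(v,A,b,C)$ of a network with $m$ inputs, $n$ hidden neurons and one output, with realization
$$
\rho(\theta)(x)=\sum_{i=1}^n v_i\,\sigma(\langle a_i,x\rangle+b_i)+C,\qquad \sigma(s)=\max\{0,s\}.
$$
Let $q$ be a probability density on a connected open set $X\subseteq\R^m$. We assume that $q$ is bounded away from zero on compact subsets of $X$, and that $q(x)\le ce^{-|x|/c}$ for some $c>0$. Gaussian inputs qualify, as do uniform inputs on a cube or a ball. Write $\|\cdot\|$ for the norm of $L^2(q)$. Given a parameter $\theta^0$ and a neighbourhood $U$ of it, the \emph{approximate fibre} is
$$
\Fib=\{\theta\in U:\|\rho(\theta)-\rho(\theta^0)\|\le\eps\}.
$$
We say that $\theta^0$ has \emph{local learning coefficient} $\lambda=\lambda(\theta^0)$ if, for every sufficiently small $U$, the volume of $\Fib$ equals $\eps^{2\lambda}$ up to powers of $\log(1/\eps)$ as $\eps\to0$. For regression with unit Gaussian noise and true function $\rho(\theta^0)$, the Kullback--Leibler divergence is $\frac12\|\rho(\theta)-\rho(\theta^0)\|^2$. So this is the volume definition of Lau et al.\ \cite{Lau}, which in analytic models gives the local real log canonical threshold of Watanabe \cite{Wat}.

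The coefficient is widely estimated by sampling, following \cite{Lau}, but exact values are scarce. They are known for linear networks \cite{AW,Ao24}, in the shallow case at every true parameter \cite{Arcs}. There are results for polynomial activations \cite{Gra}, upper bounds for analytic ones \cite{Kur}, and an exact algorithm for polynomial losses in two variables \cite{STT}. For ReLU the loss need not be analytic, and Murfet et al.\ \cite{Mur} point out that the usual definition then does not strictly apply. Nagayasu and Watanabe \cite{NW} bound the global coefficient from above, and Carroll \cite{Car} compares different parts of a fibre numerically. Aoyagi \cite{Ao25} studies three-layer ReLU networks with the methods developed for linear ones. (For a shallow linear network $2\lambda$ is an integer; the thirds which appear below have no linear counterpart.) Muta and Imaizumi \cite{MI} still name the ReLU case as an open direction. We are left with two questions: what is the local learning coefficient of a given ReLU network, and can it be computed efficiently from the weights?

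Our answer uses the following data.

\begin{defin}\label{def:data}
A neuron of $\theta^0$ is \emph{off} if $\langle a_i,x\rangle+b_i\le0$ throughout $X$, \emph{on} if it is positive throughout $X$, and \emph{live} otherwise. A live neuron has a \emph{hyperplane}, which meets $X$, a \emph{side} of that hyperplane on which it is active, and a \emph{mass} $v_i|a_i|$. It is \emph{heavy} if its mass is nonzero and \emph{light} otherwise.

Such a hyperplane is a \emph{kink} if the masses of its neurons have nonzero sum. It is \emph{two-sided} if the masses on each of its two sides have nonzero sum. A \emph{cancelling set} is a nonempty set of heavy neurons with a common hyperplane and total mass zero. It is \emph{pure} if its neurons also have a common side. Finally, $\theta^0$ \emph{has a linear unit} if some on neuron has $v_i\neq0$, or some two-sided hyperplane is not a kink.
\end{defin}

Let $N$, $Z$ and $\non$ be the numbers of heavy, light and on neurons, and $r$ the number of kinks. Let $\nu$ be the largest number of disjoint cancelling sets, and $\nu_*$ the largest number of disjoint pure ones. Let $p$ be the dimension of the span of the normals of the two-sided hyperplanes. Put
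$$
E=1+Z+r+\frac m3(2N+r),\qquad \kappa=\frac{m-3}{3},
$$
$$
\ell=\begin{cases}
m&\text{if $\theta^0$ has a linear unit},\\
\min\{m,\non\}&\text{if it has none and }p=0,\\
\frac13m+\frac23\min\{m,p+\non\}&\text{if it has none and }p\ge1.
\end{cases}
$$

\begin{theorem}\label{thm:main}
Let $m\ge3$. Every $\theta^0\in\Omega_{(m,n,1)}$ has a local learning coefficient, and
\begin{equation}\label{eq:main}
2\lambda(\theta^0)=E+\min\{\ell-\kappa\nu_*,\ m-\kappa\nu\}.
\end{equation}
\end{theorem}

Our method comes from the symmetry classification of Ramakrishnan \cite{Ram}; see also \cite{PTS,DK,Car}. There one restricts a network to a line and uses non-differentiability to force cancellation one hyperplane at a time. What survives is a single linear condition, arising from $\sigma(s)-\sigma(-s)=s$. We apply this to clusters of \emph{nearly} equal hyperplanes, at all scales at once, and obtain inequalities for the approximate fibre (Proposition \ref{prop:tree}) whose volume we can compute. Several ingredients have precedents. Random lines are used to separate neurons in \cite{CKM}. Zhou, Ge and Jin \cite{ZGJ} use test functions to locate neurons and observe that the loss can grow cubically. Trees of clusters are used for finite mixtures by Heinrich and Kahn \cite{HK}.

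The numbers $\nu$ and $\nu_*$ are solutions of packing problems, and this answers the second question.

\begin{theorem}\label{thm:hard}
Let $X=\R^m$, and consider parameters with rational entries.
\begin{enumerate}
\item In polynomial time, $\lambda$ can be computed if $m=3$, and approximated within a factor $4/3$ for every $m\ge3$.
\item There is an absolute constant $\gamma>0$ such that, for each fixed $m\ge4$, it is NP-hard to approximate $\lambda$ within a factor $1+\gamma$. Exact computation remains NP-hard for integer weights bounded by a polynomial in $n$.
\end{enumerate}
\end{theorem}

Thus, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no sampling estimator running in polynomial time reaches that accuracy on all ReLU networks. Minimizing \eqref{eq:main} over a fibre also gives the global coefficient of every realizable function on $\R^m$ (Proposition \ref{prop:global}), which is governed by the subset sums of \cite{Ram}. We do not treat $m\le2$, several outputs or unrealizable targets, and we do not determine the logarithmic factors.

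Two examples show where the formula comes from. Take $X=\R^m$ and $|x_1|=\sigma(x_1)+\sigma(-x_1)$. The fibre is a single orbit of scalings and permutations, of codimension $2m+3$. However, $\sigma(x_1+s)+\sigma(-x_1+s)-s$ differs from $|x_1|$ by at most $|s|$, and only on a slab of width $2|s|$. So $s$ may be as large as $\eps^{2/3}$, and indeed $2\lambda=2m+2+\frac23$. Next, compare
$$
\sigma(x_1)+\sigma(x_1)+\sigma(x_1)\qquad\text{and}\qquad 3\sigma(x_1)+\sigma(x_1)-\sigma(x_1).
$$
These have the same first layer and realize the same function, but $2\lambda$ is $\frac73m+2$ for the first and $2m+3$ for the second. In the second, the last two neurons can leave the hyperplane together, which gains a power of $\eps$ exactly when $m>3$.

\section{Notation and Preliminaries}

\subsection{Notation}
Throughout, $m\ge3$, the types of neurons refer to $\theta^0$, and a superscript $0$ denotes evaluation at $\theta^0$. We write $\lesssim$ and $O(\cdot)$ for bounds up to constants independent of $\eps$ and $\theta$. We write $\lessapprox$ when a fixed power of $\log(1/\eps)$ is also allowed.

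Rotate the input so that each live $a_i^0$ has nonzero first coordinate. Write $x=(y,x')\in\R\times\R^{m-1}$ and $\xi=(x',1)\in\R^m$. Near $\theta^0$, a live neuron has smooth coordinates $(s_i,u_i,t_i)\in\R\times\R\times\R^m$ given by
$$
\langle a_i,x\rangle+b_i=s_i(y+\langle t_i,\xi\rangle),\qquad u_i=|s_i|v_i .
$$
The realization does not depend on $s_i$, which we suppress. The neurons of a hyperplane $H$ share a value $t_i^0=t_H$, and their $u_i^0$ are proportional to their masses. For $t\in\R^m$, let $t'$ denote its first $m-1$ entries, so that $(1,t_H')$ is normal to $H$.

Fix $x_0\in X$ on none of the hyperplanes. Let $g_H(t)$ be the function $\sigma(\pm(y+\langle t,\xi\rangle))$, with the sign chosen so that $g_H(t_H)$ vanishes near $x_0$. Put $\eta_i=\operatorname{sgn}s_i^0$ if the live neuron $i$ is active at $x_0$, and $\eta_i=0$ otherwise. Among the neurons of $H$, the value of $\eta_i$ records the side. The identity $\sigma(s)-\sigma(-s)=s$ gives
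\begin{equation}\label{eq:flip}
v_i\sigma(\langle a_i,x\rangle+b_i)=u_i\,g_H(t_i)+\eta_iu_i(y+\langle t_i,\xi\rangle).
\end{equation}
Accordingly, we define the \emph{linear part} $L\in\R^m$ by
$$
L=\Ll+\sum_{i\text{ on}}v_ia_i,\qquad \Ll=\sum_{i\text{ live}}\eta_iu_i\,(1,t_i').
$$

\subsection{Preliminaries on norms and volumes}
We need three elementary estimates.

\begin{lemma}\label{lem:taylor}
Uniformly in $t$ and $\tau$, we have $\|g_H(t+\tau)-g_H(t)-\langle\tau,\nabla_tg_H(t)\rangle\|\lesssim|\tau|^{3/2}$.
\end{lemma}
\begin{proof}
For fixed $x'$, the remainder is at most $|\tau||\xi|$ and is supported on a $y$-interval of length at most $|\tau||\xi|$. Its squared norm is therefore at most $|\tau|^3\int|\xi|^3ce^{-|x'|/c}\,dx'$.
\end{proof}

\begin{lemma}\label{lem:convex}
Let $K\subset\R^d$ and $B\subset\R^k$ be convex and symmetric about the origin, and let $\Lambda:\R^d\to\R^k$ be linear. If $M$ translates of $B$ cover $\Lambda K$, then $\vol(K\cap\Lambda^{-1}B)\ge2^{-d}\vol(K)/M$.
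\end{lemma}
\begin{proof}
Some translate has a preimage $K'\subseteq K$ of volume at least $\vol(K)/M$. For $w\in K'$, the set $(K'-w)/2$ lies in $K\cap\Lambda^{-1}B$.
\end{proof}

\begin{lemma}\label{lem:bilinear}
Let $\Pi\subseteq\R^m$ be an affine subspace of codimension at least $d$, and let $\eps\le\omega\le1$. Within a fixed bounded set, the $(v_i,a_i)_{i\le k}$ with $\operatorname{dist}(\sum v_ia_i,\Pi)\lesssim\omega$ have volume $\lessapprox\omega^{\min\{k,d\}}$, uniformly in $\Pi$.
\end{lemma}
\begin{proof}
This is trivial for $k=0$. Otherwise, integrate first over the $a_i$ for which $|v_i|$ is largest. This bounds the volume by a constant times $\int\min\{1,(\omega/|v|)^d\}\,dv$, taken over a ball in $\R^k$.
\end{proof}

\section{Cancelling Sets and Subset Sums}

In this section we derive the consequences of Theorem \ref{thm:main}. They are not used in its proof.

\begin{proof}[Proof of Theorem \ref{thm:hard}]
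On each hyperplane the masses are rational up to a common factor, so $E$ and $\ell$ are computable in polynomial time. If $m=3$, then $2\lambda=E+\ell$. In general $\nu_*\le\nu\le N/2$, so $\kappa\nu\le E/4$ and $\frac34(E+\ell)\le2\lambda\le E+\ell$. This proves (1).

For (2), consider networks $\sum_iv_i\sigma(x_1)$ with all $v_i\ne0$. Here $\ell=0$ and $\nu_*=\nu$, so
$$
2\lambda=E-\kappa\nu,\qquad E\le2mn,\qquad\kappa\ge m/12 .
$$
Consider a family of $T$ triples covering $\{1,\dots,k\}$, with each element in at most three triples. By \cite{Kann} and \cite{ALMSS}, it is NP-hard to approximate the largest number of disjoint triples within some constant factor greater than $1$. Take a weight $4^j$ for each element $j$, and a weight $-\sum_{j\in S}4^j$ for each triple $S$. By uniqueness of base $4$ expansions, a cancelling set is precisely a nonempty family of disjoint triples together with the elements they cover. Hence $\nu$ is the largest number of disjoint triples.

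Each triple meets at most six others, so $\nu\ge T/7$, while $n=k+T\le4T$. Thus $2\lambda\le56m\nu\le672\kappa\nu$. A relative error $\gamma$ in $\lambda$ therefore gives a relative error at most $672\gamma$ in $\nu$, which proves the first claim.

For the second, recall that \textsc{3-Partition} asks whether $3k$ integers in $(B/4,B/2)$, of sum $kB$, split into $k$ sets of sum $B$. It is NP-complete for $B$ polynomial in $k$ \cite{GJ}. Take these integers and $k$ copies of $-B$ as weights. Every cancelling set contains a negative weight, so $\nu=k$ exactly when the partition exists.
\end{proof}

Now let $X=\R^m$. Every realizable function can be written as
$$
f(x)=\sum_{j=1}^r\bar v_j\sigma(\langle\bar a_j,x\rangle+\bar b_j)+\langle w,x\rangle+\bar C,
$$
with $\bar v_j\bar a_j\neq0$ and distinct hyperplanes. Its \emph{defect} $d$ is the least number of the $\bar a_j$ whose span contains $w+\sum_{j\in S}\bar v_j\bar a_j$ for some set $S$, with $d=\infty$ if there is none. The same alternatives determine the minimal width of $f$ in \cite{DK}. By compactness, the minimum of $\lambda$ over the fibre of $f$ is the volume exponent for the uniform prior on any sufficiently large ball. This is the global learning coefficient.

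\begin{proposition}\label{prop:global}
If $f\in\rho(\Omega_{(m,n,1)})$, then
$$
\min_{\rho(\theta)=f}2\lambda(\theta)=r(m+1)+1+\begin{cases}0&d=0,\\ m+\frac23&d=1,\\ \frac53m+\frac43&d=2,\\ 2m+1&d\ge3.\end{cases}
$$
\end{proposition}
\begin{proof}
Let $\rho(\theta)=f$. The kinks of $\theta$ are the $r$ hyperplanes along which $f$ is not differentiable, and its on neurons are constant. Let $k$ and $k'$ count the two-sided hyperplanes which are and are not kinks. Removing cancelling sets leaves a heavy neuron on each kink. Removing pure ones leaves two on each two-sided hyperplane. Hence
$$
N-r\ge2\nu,\qquad N-r\ge2\nu_*+k+2k'.
$$
If $k'=0$, a kink which is not two-sided contributes $\bar v_j\sigma(\pm(\langle\bar a_j,x\rangle+\bar b_j))$, and comparing linear parts gives $k\ge p\ge d$. In all cases, $n\ge r+\min\{d,2\}$.

Put $\Delta=2\lambda-r(m+1)-1$, so that
$$
\Delta=Z+\tfrac23m(N-r)+\min\{\ell-\kappa\nu_*,\ m-\kappa\nu\}.
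$$
If the second entry is strictly smaller, then $\nu\ge1$ and $\Delta\ge m+(m+1)\nu\ge2m+1$. Otherwise $\Delta\ge\frac23m(k+2k')+\ell\ge0$. This is at least $\frac73m\ge2m+1$ if $k'\ge1$, and at least $\frac23(m+1)p+\frac13m$ if $p\ge1$. The four stated values are increasing, so the lower bound follows.

For equality when $d\le2$, reverse the neurons in $S$, and absorb the remaining linear term by adding an opposite neuron on $d$ kinks. Then $N=r+d$, $p=d$ and $\nu=0$. When $d\ge3$, add instead the pair $\sigma(\langle w,x\rangle+\beta)-\sigma(-\langle w,x\rangle-\beta)$ on a new hyperplane. In both cases adjust $C$ and turn all other neurons off.
\end{proof}

\section{Structure of the Approximate Fibre}\label{sec:structure}

In this section we assume that $(a_i^0,b_i^0)\ne0$ for all $i$, that $U$ and $\eps$ are small, and that $\theta\in\Fib$. The preactivation of an on or off neuron of $\theta^0$ then has no zero in $X$. So the corresponding neuron of $\theta$ is affine or zero on any compact subset of $X$ fixed in advance.

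The \emph{points} of a hyperplane $H$ are the $t_i$ of its neurons, with weights $u_i$. If $H$ is a kink, we add the point $t_H$, with weight $-\sum u_i^0$ summed over those neurons. The following lemma is the quantitative form of the non-differentiability argument of \cite{Ram}.

\begin{lemma}\label{lem:kink}
Let $0<h\le1$. Let $J$ be a collection of points of $H$, of diameter $O(h)$ and at distance at least $h$ from the other points of $H$. For any point $t$ of $J$,
$$
\Big|\sum_{j\in J}u_j\Big|\lesssim\eps h^{-3/2},\qquad\Big|\sum_{j\in J}u_j(t_j-t)\Big|\lesssim\eps h^{-1/2}.
$$
\end{lemma}
\begin{proof}
Choose a compact set $I\times B\subset X$ missing the other hyperplanes, where $I$ is an interval and $B\subset\R^{m-1}$ is a ball. Choose it so that $H$ crosses each segment $I\times\{x'\}$ in the interior of its middle third. For small $U$, the same holds for the numbers $y_j=-\langle t_j,\xi\rangle$, and all neurons not belonging to $H$ are affine on $I\times B$. So $f=\rho(\theta)-\rho(\theta^0)$ satisfies
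\begin{equation}\label{eq:test}
\sum_ju_j\psi(y_j)=\int_If(y,x')\psi''(y)\,dy
\end{equation}
for smooth $\psi$ supported inside $I$. The sum runs over the points of $H$, regardless of sides.

For a unit vector $w$ and small $\beta$, the set $\{x'\in B:|\langle w,\xi\rangle|<\beta\}$ is empty or lies in a slab of width $O(\beta)$, uniformly in $w$. Put $D=\sum_Ju_j(t_j-t)$. We may therefore fix $\beta<|I|/3$, depending only on $I$, $B$ and $n$, so that at least half of the $x'\in B$ satisfy
$$
|\langle D,\xi\rangle|\ge\beta|D|\qquad\text{and}\qquad|y_j-y_k|\ge\beta h\quad(j\in J,\ k\notin J).
$$
For such $x'$, take a fixed smooth $\chi$ supported in $(-1,1)$ with $\chi(0)=1$, and set
$$
\psi(y)=1-\prod_{j\in J}\Big(1-\chi\Big(\frac{y-y_j}{\beta h}\Big)\Big),\qquad\psi_1(y)=(y+\langle t,\xi\rangle)\psi(y).
$$
Then $\psi(y_j)$ is $1$ for $j\in J$ and $0$ otherwise. The support of $\psi$ has length $O(h)$, and on it $|y+\langle t,\xi\rangle|\lesssim h$. Hence $\psi''$ and $\psi_1''$ have $L^2(I)$ norms $O(h^{-3/2})$ and $O(h^{-1/2})$. Apply \eqref{eq:test} and Cauchy--Schwarz to both, square, and integrate over these $x'$. Since $q$ is bounded below on $I\times B$, the result follows.
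\end{proof}

We record these inequalities in coordinates adapted to the clusters.

\begin{defin}
Suppose that the neurons of each hyperplane form a rooted tree, with parent map $\pi$. Let $J_i$ consist of $i$ and its descendants. Put $\tau_i=t_i-t_{\pi(i)}$, or $\tau_i=t_i-t_H$ if $i$ is the root of $H$, and
$$
F_i=\sum_{j\in J_i}u_j,\qquad G_i=\sum_{j\in J_i}\eta_ju_j,\qquad D_i=\sum_{j\in J_i}F_j\tau_j .
$$
\end{defin}

The map $(u,t)\mapsto(F,\tau)$ is affine and unitriangular, so it preserves volume, and $\tau^0=0$. Telescoping along paths gives
\begin{align}
D_i&=F_i\tau_i+\sum_{j\in J_i}u_j(t_j-t_i),\label{eq:D}\\
G_i&=\eta_iF_i+\sum_{j\in J_i\setminus\{i\}}(\eta_j-\eta_{\pi(j)})F_j,\label{eq:G}\\
\Ll&=\sum_HG_{\operatorname{root}(H)}\,(1,t_H')+\sum_{i\text{ live}}G_i\,(0,\tau_i').\label{eq:L}
\end{align}

\begin{proposition}\label{prop:tree}
For each $\theta\in\Fib$ there are such trees, a set of \emph{detached} neurons, and scales $h_i\le1$ in $\{1\}\cup\{2^j\eps^{2/3}:j=0,1,\dots\}$, with the following properties.
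\begin{enumerate}
\item Ancestors of heavy neurons are heavy. The root of $H$ is detached exactly when $H$ is not a kink, and then its scale is $1$.
\item We have $|\tau_i|\lesssim h_i$ for all live $i$, and $h_i=\eps^{2/3}$ unless $i$ is detached.
\item If $i$ is detached, then $F_i^0=0$, $|F_i|\lesssim\eps h_i^{-3/2}$ and $|D_i|\lesssim\eps h_i^{-1/2}$.
\item If $i$ is the root of a kink, then $|F_i-F_i^0|\lesssim\eps$ and $|D_i|\lesssim\eps$.
\item We have $|L-L^0|\lesssim\eps$, and the other coordinates determine $C$ to within $O(\eps)$.
\end{enumerate}
\end{proposition}
\begin{proof}
We first show that a kink $H$ has a heavy neuron with $|t_i-t_H|\lesssim\eps^{2/3}$. Let $h=M_0\eps^{2/3}$. One of the shells $\{jh<|t-t_H|\le(j+1)h\}$, $0\le j\le n$, contains no point. By Lemma \ref{lem:kink}, the points it surrounds have total weight $O(M_0^{-3/2})$. The point $t_H$ has a fixed nonzero weight, and light neurons have small weight when $U$ is small. So for a large constant $M_0$, a heavy neuron is among these points.

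Order the neurons of each hyperplane with the heavy ones first, beginning on a kink with the neuron just found. Start with singleton groups, and repeatedly merge two groups whose sets of $t_i$ are at least distance. At each merger, compare the first neurons of the two groups, and make the earlier one the parent of the later one, $i$. Let $d_i$ be the distance between the groups. Then $J_i$ is the group of $i$ just before the merger, and it is at distance at least $d_i$ from the other neurons of $H$. The merging distances do not decrease, so the merged group has diameter at most $nd_i$.

Call a non-root $i$ detached if $d_i\ge M\eps^{2/3}$, where $M$ is a large constant, and then choose its scale in $(d_i/2,d_i]$. Treat the other neurons as prescribed in (1) and (2), which then hold.

If $i$ is a detached non-root on a kink, $J_i$ is at distance at least $d_i$ from the root, and hence at least $d_i/2$ from $t_H$. So for every detached $i$, Lemma \ref{lem:kink} and \eqref{eq:D} give the two bounds in (3). In particular, $|F_i|\lesssim M^{-3/2}$. There are finitely many subset sums of the $u_j^0$, so for large $M$ and small $U$ this forces $F_i^0=0$.

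Part (4) is Lemma \ref{lem:kink} for all the points of $H$, with $h=1$. For (5), note that on a fixed ball around $x_0$ the difference $\rho(\theta)-\rho(\theta^0)$ is affine with gradient $L-L^0$, by \eqref{eq:flip}. All its coefficients are therefore $O(\eps)$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

Let $e$ denote the right side of \eqref{eq:main}. We bound the volume of $\Fib$ from each side.

\begin{proposition}\label{prop:upper}
For small $U$, we have $\vol\Fib\lessapprox\eps^e$.
\end{proposition}
\begin{proof}
\emph{Step 1: reduction.} Write $w=(a_i,b_i)$. A neuron depends only on $(|w|v_i,w/|w|)\in\R\times S^m$. Under this map, Lebesgue measure on a bounded set has an image of bounded density. For a unit vector $\hat w$, the image of Lebesgue measure on a neighbourhood of $(0,\hat w)$ has density bounded below near $(0,\hat w)$. So, by compactness of $S^m$, it suffices to prove the bound after replacing each neuron with $w^0=0$ by an arbitrary $(0,\hat w)$. This preserves $\rho(\theta^0)$. Among the data in \eqref{eq:main} it can only increase $Z$ and $\non$, so it does not decrease $e$.

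We may thus apply Proposition \ref{prop:tree}. There are $\lessapprox1$ choices of trees, detached neurons and scales, and we fix one.

\emph{Step 2: blocks.} Let $\mathcal A$ be the set of heavy detached neurons, and let $\mathcal B$ consist of $\mathcal A$ and the roots of the kinks. For $i\in\mathcal B$, let the \emph{block} $P_i$ be the set of heavy neurons of $J_i$ which lie in no smaller $J_k$ with $k\in\mathcal A$. The blocks partition the heavy neurons, and $i\in P_i$. Light neurons have only light descendants, so they have $F^0=G^0=0$. Since $F^0$ also vanishes on $\mathcal A$,
\begin{equation}\label{eq:block}
F_j^0=\sum_{k\in J_j\cap P_i}u_k^0\qquad(j\in P_i).
\end{equation}
In particular the $P_i$ with $i\in\mathcal A$ are cancelling sets, so $|\mathcal A|\le\nu$.

Let $\omega$ be the largest scale of a detached neuron with $G_i^0\ne0$, or $\omega=\eps^{2/3}$ if there is none. Write $\omega=\eps^{2\alpha/3}$ with $0\le\alpha\le1$. Repeat the construction of the blocks using only those $i\in\mathcal A$ with $h_i>\omega$. These have $F_i^0=G_i^0=0$, so we obtain disjoint nonempty sets with total mass zero on each side. Each contains a pure cancelling set, so there are at most $\nu_*$ such $i$. As $m\ge3$, it follows that
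\begin{equation}\label{eq:prod}
\prod_{i\in\mathcal A}\big(h_i\eps^{-2/3}\big)^{\frac{m-3}2}\le\Big((\omega\eps^{-2/3})^{\nu}\,\omega^{-\nu_*}\Big)^{\frac{m-3}2}=\eps^{-\kappa(\alpha\nu_*+(1-\alpha)\nu)}.
\end{equation}

\emph{Step 3: the volume without the condition on $L$.} The range of $(F_i,\tau_i)$ allowed by Proposition \ref{prop:tree} has volume $O(\eps h_i^{m-3/2})$ if $i$ is detached, $O(\eps^{1+2m/3})$ if $i$ is the root of a kink, and $O(\eps^{2m/3})$ otherwise. For a light neuron this is $O(\eps)$. The coordinate $C$ contributes $O(\eps)$.

The relations \eqref{eq:block} are unitriangular, so each block $P_i$ contains a neuron $j(i)$ with $F^0_{j(i)}\neq0$. It is not detached. At $\theta^0$ we have $dD_i=\sum_{j\in J_i}F_j^0\,d\tau_j$, and unitriangular row operations turn these differentials into
\begin{equation}\label{eq:rows}
\sum_{j\in P_i}F_j^0\,d\tau_j\qquad(i\in\mathcal B).
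\end{equation}
So near $\theta^0$ we may use $D_i$ as a coordinate in place of $\tau_{j(i)}$, for all $i\in\mathcal B$. Only finitely many such changes of coordinates occur, here and below, so one $U$ serves for all of them.

By parts (3) and (4) of the proposition, each replacement improves the volume bound. The factor is $\eps^{m/3}$ for a kink, and $\eps^{m/3}h_i^{-m/2}$ for $i\in\mathcal A$. In the latter case,
$$
\eps h_i^{m-3/2}\cdot\eps^{m/3}h_i^{-m/2}=\eps^{2m/3}\big(h_i\eps^{-2/3}\big)^{\frac{m-3}2}.
$$
Multiplying and using \eqref{eq:prod}, we obtain the bound $O(\eps^{E-\kappa(\alpha\nu_*+(1-\alpha)\nu)})$.

\emph{Step 4: the condition on $L$.} We claim that $|L-L^0|\lesssim\eps$ improves this bound by a further factor $\lessapprox\eps^{\alpha\ell+(1-\alpha)m}$. This finishes the proof, since the exponent is then
$$
E+\alpha(\ell-\kappa\nu_*)+(1-\alpha)(m-\kappa\nu)\ge e.
$$
If an on neuron has $v_i^0\neq0$, integrating first over its $a_i$ gives the factor $\eps^m$. So assume there is none.

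Call a non-root $k$ a \emph{turn} if $\eta_k\ne\eta_{\pi(k)}$ and $F_k^0\ne0$. A turn is heavy and not detached. On a hyperplane without turns, \eqref{eq:G} gives $G_i^0=\eta_iF_i^0$ for all $i$. Taking $i$ to be the root shows that such a hyperplane is not two-sided. Moreover, its detached neurons have $G_i^0=0$. Let $\bar p\ge p$ be the dimension spanned by the normals of the hyperplanes with a turn.

If $\bar p=0$, then $\alpha=1$ and $\ell=\min\{m,\non\}$. The claim follows from Lemma \ref{lem:bilinear}, applied at precision $\eps$ with the live neurons fixed.

Now let $\bar p\ge1$. We find a neuron $i^*$ of scale $\omega$, in some block $P_i$, such that
$$
\Gamma:=G^0_{i^*}-F^0_{i^*}G^0_{j(i)}/F^0_{j(i)}\ne0 .
$$
If some detached neuron has $G^0\ne0$, take one of scale $\omega$; then $\Gamma=G^0_{i^*}$. Otherwise, let $P_i$ contain a turn, and hence also its parent. The vectors $(u_j^0)$ and $(\eta_ju_j^0)$, indexed by $P_i$, are then linearly independent. In this case \eqref{eq:block} also holds with $G^0$ and $\eta u^0$ in place of $F^0$ and $u^0$. So $(F_j^0)$ and $(G_j^0)$ are independent, and some $i^*\in P_i$ has $\Gamma\neq0$. It is not detached, so its scale is $\eps^{2/3}=\omega$.

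Choose turns $k_1,\dots,k_{\bar p}$ on hyperplanes $H_1,\dots,H_{\bar p}$ with independent normals $(1,t'_{H_l})$. Complete these to a basis of $\R^m$ using $m-\bar p$ of the last $m-1$ standard basis vectors. We \emph{select} the corresponding $m-\bar p$ entries of $\tau'_{i^*}$, all the $F_{k_l}$, and all the $\tau_{j(i)}$. Consider a variation of the selected variables at $\theta^0$ which annihilates \eqref{eq:rows}. It determines the $d\tau_{j(i)}$ from $d\tau_{i^*}$, and by \eqref{eq:G} and \eqref{eq:L} it has
$$
d\Ll=\sum_{l=1}^{\bar p}\pm(1,t'_{H_l})\,dF_{k_l}+\Gamma\,(0,d\tau'_{i^*}).
$$
This vanishes only for the zero variation. So we may use the $D_i$ and $\Ll$ as coordinates in place of the selected variables. In Step 3 each $F_{k_l}$ had range $O(1)$, and each entry of $\tau_{i^*}$ had range $O(\omega)$. Now, given the on neurons, $\Ll$ lies in a ball of radius $O(\eps)$. We gain the factor $\eps^m\omega^{\bar p-m}$.

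Finally, setting the selected $\tau$-variables to zero changes $\Ll$ by $O(\omega)$, and $\Ll$ is affine in $F$ for fixed $\tau$. Hence $\sum_{\text{on}}v_ia_i$ must lie within $O(\omega)$ of an affine subspace of dimension at most $\bar p$, determined by the unselected live variables. Lemma \ref{lem:bilinear} gives the further factor $\omega^{\min\{\non,m-\bar p\}}$. The total gain has exponent
$$
(1-\alpha)m+\alpha\big(\tfrac13m+\tfrac23\min\{m,\bar p+\non\}\big).
$$
If some two-sided hyperplane is not a kink, its root is detached with $G^0\ne0$ and scale $1$, so $\alpha=0$. Otherwise $\theta^0$ has no linear unit, and the last bracket is at least $\ell$. The claim follows in both cases.
\end{proof}

\begin{proposition}\label{prop:lower}
For every $U$, we have $\vol\Fib\gtrapprox\eps^e$.
\end{proposition}
\begin{proof}
Take a family of $\mu$ disjoint cancelling sets which covers the heavy neurons of every hyperplane that is not a kink. The \emph{blocks} are now these sets and, for each kink, the set of its remaining heavy neurons. The \emph{centre} $c_P$ of a cancelling block is the $t_i$ of its first neuron. The centre of the remaining block of a kink $H$ is $t_H$. Put $\delta=(\log(1/\eps))^{-3}$, and impose the following conditions.
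\begin{enumerate}
\item[(i)] For each block $P$ on $H$ and each $i\in P$,
$$
|u_i-u_i^0|\le\delta,\qquad|c_P-t_H|\le\delta,\qquad|t_i-c_P|\le\eps^{2/3},
$$
$$
\Big|\sum_{j\in P}(u_j-u_j^0)\Big|\le\eps,\qquad\Big|\sum_{j\in P}u_j(t_j-c_P)\Big|\le\eps .
$$
\item[(ii)] Each light neuron has $|u_i|\le\eps$ and $|t_i-t_H|\le\delta$.
\item[(iii)] Each on or off neuron has $|v_i-v_i^0|\le\delta$, $|a_i-a_i^0|\le\delta$ and $\pm(b_i-b_i^0)\in[\sqrt\delta,2\sqrt\delta]$, with the plus sign for on neurons.
\end{enumerate}

The masses of a block fill a volume $\gtrapprox\eps$. For each choice of them, Lemma \ref{lem:convex} shows that its $t_i$ fill a volume $\gtrapprox\eps^{2m|P|/3+m/3}$ for the block of a kink, and $\gtrapprox\eps^{2m|P|/3-m/3}$ for a cancelling block. So the coordinates other than $C$ fill a volume $\gtrapprox\eps^{E-1-\kappa\mu}$.

Suppose that these conditions hold, even with the upper bounds relaxed by constant factors. By Lemma \ref{lem:taylor}, each block satisfies
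$$
\sum_{i\in P}u_ig_H(t_i)=\Big(\sum_{i\in P}u_i^0\Big)g_H(c_P)+O(\eps)=\sum_{i\in P}u_i^0g_H(t_H)+O(\eps)
$$
in $L^2(q)$. By (iii), on and off neurons keep their type on the part of $X$ in a ball of radius $\gtrsim\delta^{-1/2}$. The rest of $X$ contributes $O(\eps)$, by the decay of $q$. So \eqref{eq:flip} gives
$$
\rho(\theta)-\rho(\theta^0)=\langle L-L^0,x\rangle+C-C'+O(\eps),
$$
where $C'$ depends on the other coordinates and tends to $C^0$. We take $|C-C'|\le\eps$, which brings the volume to $\gtrapprox\eps^{E-\kappa\mu}$. These parameters lie in $U$ for small $\eps$. Constant multiples of $\eps$ do not affect the exponent, so it remains to find the cost of imposing $|L-L^0|\lesssim\eps$. So far we have $L-L^0=O(\delta)$.

\emph{(a) Some on neuron $i$ has $v_i^0\ne0$.} Use a largest family of cancelling sets, so that $\mu=\nu$. It has the covering property by maximality. By pigeonhole, on a fraction $\gtrsim\eps^m$ of our set, $L-L^0$ is within $\eps$ of a fixed $\zeta=O(\delta)$. The volume-preserving shear $a_i\mapsto a_i-\zeta/v_i$ removes $\zeta$. We obtain the exponent $E+m-\kappa\nu$.

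In the remaining cases all on neurons have $v_i^0=0$. Their $v_i$, together with $u-u^0$, then range over a symmetric convex set $K$. For fixed $a_i$ of the on neurons, the first entry of $L-L^0$ is a linear function on $K$.

\emph{(b) We have $\nu>\nu_*$.} Again take $\mu=\nu$. Some set $P$ in the family is not pure. It has $\sum_P\eta_ju_j^0\neq0$, since otherwise it would split into two cancelling sets. By Lemma \ref{lem:convex}, making the first entry of $L-L^0$ at most $\eps$ in size costs a factor $\eps$. At the cost of $\eps^{m-1}$, the other entries are within $\eps$ of a fixed $\zeta=O(\delta)$. The shear $t_i'\mapsto t_i'-\zeta/\sum_P\eta_ju_j$, for all $i\in P$, removes $\zeta$. The exponent is again $E+m-\kappa\nu$.

\emph{(c) There is no linear unit.} Use a largest family of pure cancelling sets, so that $\mu=\nu_*$. By maximality it covers every side of total mass zero. So it has the covering property, and only the remaining blocks of two-sided kinks meet both sides. Every other block, and every light neuron, contributes $O(\eps)$ to $L-L^0$. For fixed $a_i$, consider the linear map on $K$
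$$
\Lambda=\sum_{P}\ \sum_{j\in P}\eta_j(u_j-u_j^0)\,(1,t_H')+\sum_{i\text{ on}}v_ia_i ,
$$
where $P$ runs over the blocks meeting both sides. Its rank is at most $k=\min\{m,p+\non\}$.

If $p=0$, then $L-L^0=\Lambda+O(\eps)$, and by Lemma \ref{lem:convex} the cost is $\eps^k=\eps^\ell$.

If $p\ge1$, then $L-L^0-\Lambda$ is $O(\eps)$ in the first entry and $O(\eps^{2/3})$ in the others. The set $\Lambda K$ is covered by $O(\eps^{-2k/3})$ cubes of side $\eps^{2/3}$, and each cube by $O(\eps^{-1/3})$ slices of thickness $\eps$. By Lemma \ref{lem:convex}, at the cost of $\eps^{(2k+1)/3}$, the first entry of $L-L^0$ is $O(\eps)$ and the others are $O(\eps^{2/3})$. At the further cost of $\eps^{(m-1)/3}$, the latter are within $\eps$ of a fixed $\zeta=O(\eps^{2/3})$. Choose $i,j$ in one block with $\eta_i\ne0=\eta_j$. The shear
$$
t_i'\mapsto t_i'-\frac{\zeta}{\eta_iu_i},\qquad t_j'\mapsto t_j'+\frac{\zeta}{\eta_iu_j}
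$$
preserves $u_it_i+u_jt_j$, hence preserves (i) up to constants, and removes $\zeta$. The total cost is again $\eps^\ell$. So for all $p$ we obtain the exponent $E+\ell-\kappa\nu_*$.

These constructions attain $e$. If there is a linear unit, then $\ell=m$ and the second entry in \eqref{eq:main} is minimal. Either (a) applies, or some two-sided hyperplane is not a kink. In that event, the heavy neurons left on it by any pure family form one more cancelling set, so (b) applies. If there is no linear unit, then (c) gives the first entry. The second can be smaller only if $\nu>\nu_*$, and then (b) gives it.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Combine Propositions \ref{prop:upper} and \ref{prop:lower}.
\end{proof}

\begin{remark}
Proposition \ref{prop:upper} uses only the $L^2$ norm on a compact subset of $X$. The divergence of the logistic model with logit $\rho(\theta)$ dominates a multiple of the square of that norm, and is at most $\frac18\|\rho(\theta)-\rho(\theta^0)\|^2$. So both theorems also hold for binary classification.
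\end{remark}

\section{Code to Compute the Local Learning Coefficient}

The following transcribes \eqref{eq:main} for $X=\R^m$ and rational weights. Only the function \texttt{pack} takes exponential time.

\begin{lstlisting}[language=Python]
from fractions import Fraction as Q
from itertools import combinations
from sympy import Matrix

def pack(u):  # most disjoint zero-sum subsets of a list of nonzero numbers
    if not u: return 0
    best, rest = pack(u[1:]), range(1, len(u))
    for k in rest:
        for S in combinations(rest, k):
            if u[0] + sum(u[j] for j in S) == 0:
                left = [u[j] for j in rest if j not in S]
                best = max(best, 1 + pack(left))
    return best

def llc(v, A, b):
    m, sides, Z, on = len(A[0]), {}, 0, []
    for vi, a, bi in zip(v, A, b):
        s = next((Q(x) for x in a if x != 0), 0)
        if s == 0:
            if bi > 0: on.append(vi)
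        elif vi == 0: Z += 1
        else:
            H = tuple(x / s for x in a + [bi])
            sides.setdefault(H, ([], []))[s > 0].append(vi * abs(s))
    N = sum(len(P + R) for P, R in sides.values())
    kinks = [H for H, (P, R) in sides.items() if sum(P + R) != 0]
    two = [H for H, (P, R) in sides.items() if sum(P) * sum(R) != 0]
    nu = sum(pack(P + R) for P, R in sides.values())
    pure = sum(pack(P) + pack(R) for P, R in sides.values())
    if any(on) or any(H not in kinks for H in two): l = m
    elif not two: l = min(m, len(on))
    else:
        p = Matrix([list(H[:-1]) for H in two]).rank()
        l = Q(m + 2 * min(m, p + len(on)), 3)
    r, kappa = len(kinks), Q(m - 3, 3)
    E = 1 + Z + r + Q(m * (2 * N + r), 3)
    return (E + min(l - kappa * pure, m - kappa * nu)) / 2
\end{lstlisting}

\end{document}
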